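\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp concentration inequalities for the excess risk in convex least-squares regression with random design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluctuations of the $L_2$ error of least squares over a bounded convex model, with random design and heteroscedastic noise. Saumard's bound has order $\sqrt{\kappa}\,\tilde s_0+\sqrt{(t+\ln n)/n}$ at level $e^{-t}$, where $\tilde s_0$ is a linearized center and $\kappa$ is a small parameter controlling the quadratic empirical process. We prove the bound
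\[
\kappa s_0+(\kappa s_0^2t/n)^{1/4}+\sqrt{t/n}
\]
around the center $s_0$ defined by the full contrast, and we show that no term can be dropped. If the noise has a regular conditional density, the middle term disappears. For convex subsets of usual linear spaces of dimension $o(n/\ln n)$, only $\sqrt{t/n}$ then remains. The proofs rest on a self-bounding inequality for the gap between two minima of the empirical risk.

\textit{keywords}: least-squares, excess risk, random design, concentration inequality, entropy method, Hardy inequality.

\textit{AMS2020}: 62G08, 62J02, 60E15.
\end{abstract}

\section{Introduction}

Upper bounds on the excess risk of an estimator give its rate of convergence. Concentration inequalities say more: they locate the excess risk near one deterministic value and measure the deviations from it. In model selection, this precision is what is needed to identify minimal and optimal penalties \cite{AM09}. It has been obtained for the empirical excess risk by Boucheron and Massart \cite{BM11}, and for the true excess risk on structured linear models by Saumard \cite{Sau12,Sau18}.

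For general models, the natural center optimizes an expected local supremum of the empirical process, an idea found in Bartlett and Mendelson \cite{BM06} and Chatterjee \cite{Cha14}. Call $s_0$ this center, on the scale of the square root of the excess risk. Under a second order margin condition, van de Geer and Wainwright \cite{vdGW17} obtain deviations of order $(s_0^2\ln n/n)^{1/4}+\sqrt{\ln n/n}$. With fixed design and Gaussian noise, the error is a Lipschitz function of the noise, and its fluctuations are only of order $n^{-1/2}$ \cite{vdGW17,BT17}.

Less is known when the design is random. Han \cite{Han23} gives exact asymptotics for Gaussian linear designs. Kur, Putterman and Rakhlin \cite{KPR23} bound the integrated variance of the estimator at the scale of the minimax rate. For Lipschitz regression with Gaussian noise, Wang \cite[Theorem 4]{Wan26} shows by a leave-one-out argument that empirical linear functionals of the error have variance $O(1/n)$. For the $L_2$ error on a general convex model, the closest result is that of Saumard \cite[Theorem 7]{Sau17}. Let $\hat g$ be the estimator and $g^0$ the projection of the regression function onto the model. If the local complexity at radius $s$ is at most $A_{\mathcal J}s/\sqrt n$ and the local envelope is at most $A_\infty s$, his inequality reads
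\begin{equation}\label{eq:old}
\big|\|\hat g-g^0\|-\tilde s_0\big|\lesssim \sqrt\kappa\,\tilde s_0+\sqrt{\frac{t+\ln n}{n}}+\frac{t+\ln n}{n},
\qquad \kappa=\frac{A_{\mathcal J}A_\infty}{\sqrt n},
\end{equation}
with probability $1-e^{-t}$. Here $\tilde s_0$ is the center of a linearized problem, and the regime of interest is that of small $\kappa$.

In this regime, we prove that
\begin{equation}\label{eq:new}
\big|\|\hat g-g^0\|-s_0\big|\lesssim \kappa s_0+\Big(\frac{\kappa s_0^2t}{n}\Big)^{1/4}+\sqrt{\frac tn}.
\end{equation}
This implies (\ref{eq:old}) without the logarithm. It also multiplies the fourth-root term of \cite{vdGW17} by $\kappa^{1/4}$ and needs no second order margin condition. When the noise satisfies a one-dimensional Hardy inequality, the fourth-root term disappears altogether. Examples show that these bounds are optimal, and that the term $\sqrt\kappa\,\tilde s_0$ in (\ref{eq:old}) is a real bias of the linearized center.

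Our strategy is to control the difference of two empirical minima directly, since it can fluctuate much less than either of them. We prove that it satisfies an entropy inequality of self-bounding type. The difference between the empirical risks at $g^0$ and at $\hat g$ is the object of \cite{BM11}. Our use of the difference as a squared distance to a set is modelled on the proof of Talagrand's convex distance inequality in \cite{BLM09}. For smooth noise we use two further known ideas. One is that deleting an observation amounts to replacing its response by the leave-one-out prediction \cite{CW79}. The other is the passage from Poincar\'e inequalities to modified logarithmic Sobolev inequalities, due to Bobkov and Ledoux \cite{BL97}.

Section \ref{sec:frame} contains the framework and the inequality for differences of minima. Section \ref{sec:main} gives the main result and its optimality, and Section \ref{sec:proofs} the proofs.

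\section{Heteroscedastic regression over a convex model}\label{sec:frame}

\subsection{Setting}

We observe independent pairs $Z_i=(X_i,Y_i)\in\X\times\mathbb R$, $1\le i\le n$, with common law $P$ and empirical measure $P_n$. The response is square integrable, and we write $Y=g_*(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is conditionally centered with unit variance. The $L_2$ norms for the law $P^X$ of the design and for its empirical measure are $\|\cdot\|$ and $\|\cdot\|_n$. The model $\G$ is a convex set of measurable functions, closed in $L_2(P^X)$. The following condition is assumed throughout.

\begin{condition}\label{c:model}
For some $A_2>0$, $|g(x)|\le A_2$ for all $g\in\G$ and $x\in\X$.
\end{condition}

Let $g^0\in\G$ minimize $\|g-g_*\|$ and put $\xi(x,y)=y-g^0(x)$. The excess loss of $g$ is
\[
f_g(x,y)=(y-g(x))^2-(y-g^0(x))^2,\qquad\text{so that}\qquad f_g=(g-g^0)^2-2\xi\,(g-g^0).
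\]
A least-squares estimator $\hat g$ is any minimizer of $P_nf_g$ over $\G$, and we set $\hat s=\|\hat g-g^0\|$. Our upper bounds hold for all minimizers simultaneously. We will use the projection inequality: if $g$ minimizes the empirical risk over a convex set containing $g'$, then
\begin{equation}\label{eq:proj}
\|g'-g\|_n^2\le P_nf_{g'}-P_nf_g .
\end{equation}

Let $\G_s=\{g\in\G:\|g-g^0\|\le s\}$. With independent Rademacher signs $\epsilon_i$, define
\begin{align*}
\bE(s)&=\E\sup_{g\in\G_s}\big\{\|g-g^0\|^2-P_nf_g\big\},&
\bE_\ell(s)&=\E\sup_{g\in\G_s}2P_n\big(\xi\,(g-g^0)\big),\\
\bE_q(s)&=\E\sup_{g\in\G_s}\big|(P_n-P)(g-g^0)^2\big|,&
\bR(s)&=\E\sup_{g\in\G_s}\Big|\frac1n\sum_{i=1}^n\epsilon_i(g-g^0)(X_i)\Big|,
\end{align*}
and $D(s)=\sup_{g\in\G_s}\|g-g^0\|_\infty$. The two centers are
\[
s_0\in\arg\min_{s\ge0}\{s^2-\bE(s)\},\qquad \tilde s_0=\arg\min_{s\ge0}\{s^2-\bE_\ell(s)\}.
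\]
Call a set of functions \emph{separable} if each of its elements is the pointwise limit of a sequence from a fixed countable subset. We assume that every $\G_s$ is separable and that $\hat g$, $s_0$ and $\tilde s_0$ exist. The two centers exist, by continuity, whenever $D(s)\to0$ as $s\to0$.

The excess risk is $Pf_g=\|g-g^0\|^2+b(g)$, where $b(g)=-2P(\xi\,(g-g^0))\ge0$. The term $b$ vanishes if $g_*\in\G$, and more generally if $g^0$ is the projection of $g_*$ onto the affine hull of $\G$. In that case $\hat s^2$ is the excess risk of $\hat g$, and $s_0,\tilde s_0$ are the centers of \cite{Sau17}, the linear process being given the sign dictated by the expansion of $f_g$. Otherwise our definitions keep the drift $b$, which is omitted in \cite{Sau17}, and our results concern the distance $\hat s$, as does (\ref{eq:old}).

Our first possible assumption on the noise is that of \cite{Sau17}.

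\begin{condition}\label{c:bounded}
For some $A_1>0$, $|Y|\le A_1$ almost surely.
\end{condition}

\begin{lemma}\label{l:basic}
\textup{(a)} The functions $D(s)/s$, $\bR(s)/s$ and $\bE_q(s)/s^2$ are nonincreasing, and $\bE_q\le8D\bR$.

\textup{(b)} If $\kappa\le1/64$ and $\bE_q(s)\le8\kappa s^2$ for all $s\ge s_0$, then $|s_0-\tilde s_0|\le8\sqrt\kappa\,\tilde s_0$.

\textup{(c)} Under Condition \ref{c:bounded}, $s_0^2\le c\,\bR(s_0)$, where $c$ depends only on $A_1$ and $A_2$.
\end{lemma}

\subsection{On a Hardy inequality for the noise}

The second possible assumption allows unbounded responses.

\begin{condition}\label{c:hardy}
There is $H>0$ such that, for $P^X$-almost every $x$, the law of $Y$ given $X=x$ has a Lebesgue density and
\[
\E\big[(\varphi(Y)-\varphi(y_0))^2\mid X=x\big]\le H\,\E\big[\varphi'(Y)^2\mid X=x\big]
\]
for every $y_0\in[-A_2,A_2]$ and every locally Lipschitz function $\varphi$.
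\end{condition}

\begin{proposition}\label{p:hardy}
Suppose that the conditional laws of $Y$ satisfy the Poincar\'e inequality with constant $C_P$, and have densities bounded below by $p_0>0$ on $[-A_2,A_2]$. Then Condition \ref{c:hardy} holds with $H=C_P+(C_P/A_2+4A_2)/p_0$.
\end{proposition}

This covers Gaussian or Laplace $\varepsilon$ independent of $X$, when $g_*$ is bounded and $\sigma$ is bounded away from $0$ and $\infty$. It also covers responses in $[-A_1,A_1]\supset[-A_2,A_2]$ whose conditional density on that interval lies between two positive constants. Nothing is required of the design.

We speak of the \emph{bounded case} under Condition \ref{c:bounded}, and of the \emph{smooth case} under Condition \ref{c:hardy}. The letter $c$ denotes positive constants that may change from line to line. They depend only on $(A_1,A_2)$ in the bounded case and on $(A_2,H)$ in the smooth case.

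\subsection{A substitute for the second order margin condition}

For $r>0$ and $t\ge1$, set
\[
\omega_r(t)=\sqrt{\frac tn}+\Big(\frac{v(r)\,t}{n}\Big)^{1/4},\qquad
v(r)=\begin{cases}D(r)\bR(r)+r^2D(r)^2&\text{in the bounded case,}\\ 0&\text{in the smooth case.}\end{cases}
\]
The next proposition is our main tool. Neither $\mathcal A$ nor $\pi$ has to be convex.

\begin{proposition}\label{p:gap}
Let $\mathcal A\subset\G_r$ be nonempty and separable, and let $\pi:\mathcal A\to[0,\infty)$ be deterministic and continuous for $\|\cdot\|$. Put
\[
W=\inf_{g\in\mathcal A}\{P_nf_g+\pi(g)\}-\inf_{g\in\G_r}P_nf_g .
\]
In both cases, for all $t\ge1$,
\begin{equation}\label{eq:gap}
\PP\big(W>3\E W+c\,\omega_r(t)^2\big)\le e^{-t}.
\end{equation}
If moreover $\PP(W=0)\ge1/2$, then $\E W\le c\,\omega_r(1)^2$.
\end{proposition}

In the smooth case, this gives an isoperimetric property that is free of any complexity term. Take $r=2A_2$ and $\pi=0$, and use (\ref{eq:proj}). If $\hat g\in\mathcal A$ with probability at least $1/2$, then its empirical distance to $\mathcal A$ is at most $c\sqrt{t/n}$ with probability at least $1-e^{-t}$.

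For $0\le s\le r$, let $W_s$ be the gap associated with $\mathcal A=\G_s$ and $\pi(g)=s^2-\|g-g^0\|^2$. Then $\E W_s$ equals $s^2-\bE(s)$ up to an additive constant. The following lemma replaces any assumption on the curvature of this function.

\begin{lemma}\label{l:center}
In both cases, if $r\ge s_0$, then $\E W_{s_0}\le c\,\omega_r(1)^2$.
\end{lemma}

\section{Main result}\label{sec:main}

\begin{theorem}\label{t:main}
There are constants $\kappa_0,c>0$, depending only on $(A_1,A_2)$ in \textup{(i)} and on $(A_2,H)$ in \textup{(ii)}, such that the following holds for $0\le\kappa\le\kappa_0$ and all $t\ge1$.

\textup{(i)} In the bounded case, if $D(s)\bR(s)\le\kappa s^2$ for all $s\ge s_0$, then
\begin{equation}\label{eq:main1}
\PP\bigg(\big|\|\hat g-g^0\|-s_0\big|>c\Big[\kappa s_0+\Big(\frac{\kappa s_0^2t}{n}\Big)^{1/4}+\sqrt{\frac tn}\,\Big]\bigg)\le2e^{-t}.
\end{equation}

\textup{(ii)} In the smooth case, under the same assumption or under the weaker one that $\bE_q(s)\le8\kappa s^2$ for all $s\ge s_0$,
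\begin{equation}\label{eq:main2}
\PP\bigg(\big|\|\hat g-g^0\|-s_0\big|>c\Big[\kappa s_0+\sqrt{\frac tn}\,\Big]\bigg)\le2e^{-t}.
\end{equation}
\end{theorem}

When $s_0>0$, Lemma \ref{l:basic} shows that the assumptions need only be checked at $s=s_0$.

In \cite{Sau17} the complexity assumption is used through symmetrization and contraction. In symmetrized form, the hypotheses there are $\bR(s)\le A_{\mathcal J}s/\sqrt n$ and $D(s)\le A_\infty s$, so that (i) applies with $\kappa=A_{\mathcal J}A_\infty/\sqrt n$. The middle term of (\ref{eq:main1}) is the geometric mean of $\sqrt\kappa\,s_0$ and $\sqrt{t/n}$. Lemma \ref{l:basic}(b) therefore gives
\[
|\hat s-\tilde s_0|\le c\big(\sqrt\kappa\,\tilde s_0+\sqrt{t/n}\big)
\]
with probability at least $1-2e^{-t}$. Up to constants, this is (\ref{eq:old}) without the logarithm. The bound (\ref{eq:main1}) has strictly smaller order still, as soon as $\kappa\to0$ and $\kappa ns_0^2/t\to\infty$. We also note that the proof in \cite{Sau17} requires the squared deviation to exceed a multiple of $\tilde s_0\sqrt{t/n}$, through the quantity called $z(t)$ there. Its final choice of deviation does not always ensure this, and we do not rely on that proof.

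Theorem \ref{t:main} follows from an inequality that needs no smallness assumption.

\begin{proposition}\label{p:general}
In both cases, for $r>0$, $r\ge s_0$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:general}
\big|(\hat s\wedge r)^2-s_0^2\big|\le c\big(\bE_q(r)+r\,\omega_r(t)\big).
\end{equation}
\end{proposition}

This applies to nonparametric models, where linear bounds on $D$ and $\bR$ fail. For example, take the $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$, a uniform design, and a response satisfying Conditions \ref{c:bounded} and \ref{c:hardy}. Classical estimates give $D(r)\le cr^{2/3}$ and $\bR(r)\le c\sqrt{r/n}$ for $r\ge n^{-1/3}$, so $s_0\le cn^{-1/3}$ by Lemma \ref{l:basic}(c). Taking for $r$ a large multiple of $n^{-1/3}$, we get $\bE_q(r)=O(n^{-8/9})$ and
\[
\hat s^2=s_0^2+O_{\PP}(n^{-5/6}).
\]
A deviation of order $(r^2/n)^{1/4}$ for $\hat s$ would only give $n^{-3/4}$.

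In linear aggregation, the term $\kappa s_0$ can be removed too.

\begin{corollary}\label{c:linear}
Suppose that $\G$ is contained in a linear space $\mathcal M$ of dimension $d$ on which $\|g\|_\infty\le c_{\mathcal M}\sqrt d\,\|g\|$. In the smooth case, for all $t\ge1$,
\[
\PP\big(|\hat s-s_0|>c\sqrt{t/n}\big)\le e^{-t}+d\exp\Big(-\frac{n}{8c_{\mathcal M}^2d}\Big).
\]
Suppose further that $c_{\mathcal M}$ and the constants in the conditions are fixed, that $d\to\infty$, $d\ln d=o(n)$ and $\tilde s_0\asymp\sqrt{d/n}$. Then, in both cases, $s_0/\tilde s_0\to1$, and
\[
\frac{|\hat s-s_0|}{s_0}=\begin{cases}O_{\PP}\big(d^{-1/2}\big)&\text{in the smooth case,}\\[2pt]
O_{\PP}\big(d^{-1/2}+(d\vee\sqrt n)^{-1/4}\big)&\text{in the bounded case.}\end{cases}
\]
\end{corollary}

By comparison, \cite[Corollary 8]{Sau17} treats a sup-norm ball with $(\ln n)^2\le d\le\sqrt n/\ln n$, and gives the relative error $\sqrt d\,n^{-1/4}\vee\sqrt{\ln n/d}$.

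We turn to optimality. The term $\sqrt{t/n}$ is already present when one estimates a constant. The next theorem deals with the other terms, and its examples satisfy the linear bounds of \cite{Sau17}.

\begin{theorem}\label{t:lower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $C_1/\sqrt n\le s\le\kappa\le1/C_1$. Each statement below holds, for every choice of the minimizer $\hat g$, in some problem with $A_1=A_2=1$, $g_*=g^0=0$,
\[
D(r)\le2r,\qquad \bR(r)\le6\kappa r\quad(r\ge0),\qquad c_1s\le s_0\le s/c_1 .
\]

\textup{(i)} Condition \ref{c:hardy} holds with $H=4$, and $\inf_{m\in\mathbb R}\PP(|\hat s-m|\ge c_1\kappa s)\ge1/4$.

\textup{(ii)} For a prescribed $t\in[1,ns^2]$ such that $\delta:=(\kappa s^2t/n)^{1/4}\ge\kappa s$,
\[
\inf_{m\in\mathbb R}\PP(|\hat s-m|\ge c_1\delta)\ge c_1e^{-t/c_1}.
\]

\textup{(iii)} $\PP(\hat s-\tilde s_0\ge c_1\sqrt\kappa\,s)\ge1/4$.
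\end{theorem}

The restrictions on $t\geq1$ in (ii) hold whenever $\delta$ is the largest of the three terms $\kappa s$, $\delta$ and $\sqrt{t/n}$. Thus no choice of center improves the order of (\ref{eq:main1}) or (\ref{eq:main2}) in general, and (\ref{eq:main2}) is false for general bounded noise. By (iii), the change of center from $\tilde s_0$ to $s_0$ cannot be avoided.

\section{Proofs}\label{sec:proofs}

The published inequalities that we use are collected in Theorem \ref{t:tools}, at the end of this section.

\subsection{Proofs related to Section \ref{sec:frame}}

\begin{proof}[Proof of Lemma \ref{l:basic}]
(a) If $0<s<s'$ and $g\in\G_{s'}$, then $g^0+(s/s')(g-g^0)\in\G_s$. This gives the monotonicity. The square is $2D(s)$-Lipschitz on $[-D(s),D(s)]$, so Theorem \ref{t:tools}(a) gives $\bE_q\le8D\bR$.

(b) As observed in \cite{Cha14,Sau17}, $\bE_\ell$ is concave. Indeed, the process is affine in $g$, and $\alpha\G_s+(1-\alpha)\G_{s'}\subset\G_{\alpha s+(1-\alpha)s'}$ for $\alpha\in[0,1]$. Also $|\bE-\bE_\ell|\le\bE_q$. With $\bar s=s_0\vee\tilde s_0$, strong convexity and the definition of $s_0$ yield
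\[
(s_0-\tilde s_0)^2\le s_0^2-\bE_\ell(s_0)-\tilde s_0^2+\bE_\ell(\tilde s_0)\le2\bE_q(\bar s)\le16\kappa\bar s^2 .
\]
Since $\kappa\le1/64$, we get $\bar s\le2\tilde s_0$, and the claim follows.

(c) Since $\bE(0)\ge0$, we have $s_0^2\le\bE(s_0)$. Since $b\ge0$, we have $\bE(s_0)\le\E\sup_{g\in\G_{s_0}}(P-P_n)f_g$, which is at most $c\,\bR(s_0)$ by Theorem \ref{t:tools}(a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:hardy}]
We work conditionally on $X=x$ and may assume that $\E\varphi'(Y)^2<\infty$. Let $\mu=\E\varphi(Y)$ and $J=[-A_2,A_2]$. For $y_0\in J$,
\[
|\varphi(y_0)-\mu|\le\frac1{2A_2}\int_J|\varphi-\mu|+\int_J|\varphi'| .
\]
The Cauchy--Schwarz and Poincar\'e inequalities give
\[
(\varphi(y_0)-\mu)^2\le\frac2{p_0}\Big(\frac{C_P}{2A_2}+2A_2\Big)\E\varphi'(Y)^2.
\]
Adding the variance of $\varphi(Y)$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gap}]
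We first take $\mathcal A$ finite, and replace $\G_r$ in the second infimum by a polytope $\mathcal C$ with $\mathcal A\subset\mathcal C\subset\G_r$. Write
\[
R_1=\min_{g\in\mathcal C}nP_nf_g,\qquad R_2=\min_{g\in\mathcal A}n\{P_nf_g+\pi(g)\},\qquad T=R_2-R_1,
\]
and let $g_1,g_2$ be measurable choices of minimizers. By (\ref{eq:proj}) and $\pi\ge0$,
\begin{equation}\label{eq:self}
\sum_{i=1}^n(g_2-g_1)^2(X_i)\le T .
\end{equation}
Put $w=1+nv(r)$. In Steps 1 and 2 we prove that
\begin{equation}\label{eq:ent}
\Ent(e^{\lambda T})\le a\lambda^2\,\E\big[(T+w)e^{\lambda T}\big]\qquad\text{for }|\lambda|\le\frac1{2a},
\end{equation}
where $a$ is a constant with the same dependence as $c$.

\medskip\noindent\textit{Step 1: the smooth case.}
Let $|\lambda|\le1/(4A_2\sqrt H)$. Condition \ref{c:hardy} with $\varphi(y)=y^k$ and $y_0=0$ gives $\E[Y^{2k}\mid X]\le H^k(k!)^2$ by induction. Hence $\E[e^{\theta|Y|}\mid X]$ is bounded for each $\theta<2/\sqrt H$. As $0\le T\le n\max\pi+\sum_i(4A_2|Y_i|+A_2^2)$, the expectations below are finite.

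Let $T_i$ be defined as $T$, with the $i$-th observation deleted from both sums and the same penalty $n\pi$. Fix the other observations and $X_i=x$, and view $F=T-T_i$ as a function of $y=Y_i$. If $S_1,S_2$ are the two leave-one-out criteria, then $F=\rho_2-\rho_1$, where
\[
\rho_k(y)=\min_g\{S_k(g)+(y-g(x))^2\}-\min_gS_k(g).
\]
The minima are over $\mathcal C$ for $k=1$ and over $\mathcal A$ for $k=2$.

Each $\rho_k$ is continuous and nonnegative. It vanishes at the value $y_k\in[-A_2,A_2]$ taken at $x$ by a minimizer of $S_k$. So $F(y_1)\ge0\ge F(y_2)$, and
\[
F(y_0)=0\quad\text{for some }y_0\in[-A_2,A_2].
\]
This holds whatever the value of $x$, which is why no regularity of the design is needed.

Next, $\rho_k(y)-y^2$ is a minimum of affine functions with slopes $-2g(x)$. It is therefore Lipschitz, with derivative $-2g_k(x)$ almost everywhere. Thus
\[
F'(y)=2(g_1-g_2)(x)\quad\text{for almost every }y,\qquad |F'|\le4A_2 .
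\]

Put $G=\lambda F$, so that $HG'^2\le1$, and write $\E_x$ for integration over $Y_i$ given $X_i=x$. Condition \ref{c:hardy}, applied to $Ge^{G/2}$ and to $e^{G/2}$, gives
\begin{align*}
\E_x[G^2e^G]&\le H\,\E_x[G'^2(1+G/2)^2e^G]\le2H\,\E_x[G'^2e^G]+\tfrac12\E_x[G^2e^G],\\
\E_x[(e^{G/2}-1)^2]&\le\tfrac H4\,\E_x[G'^2e^G].
\end{align*}
For all real $u$,
\[
ue^u-e^u+1\le\tfrac12u^2e^u+3(e^{u/2}-1)^2 .
\]
For $u\ge0$, this holds because the left side is $\int_0^uze^z\,dz$. For $u\le0$, put $z=e^{u/2}$ and use $u\le2(z-1)$ to bound the left side by $(1-z)^2(1+2z)$. We conclude that
\[
\E_x[Ge^G-e^G+1]\le3H\,\E_x[G'^2e^G].
\]
Multiply by $e^{\lambda T_i}$, integrate the remaining variables and sum over $i$. Theorem \ref{t:tools}(b) and (\ref{eq:self}) give
\[
\Ent(e^{\lambda T})\le12H\lambda^2\,\E\Big[e^{\lambda T}\sum_i(g_2-g_1)^2(X_i)\Big]\le12H\lambda^2\,\E[Te^{\lambda T}].
\]
This proves (\ref{eq:ent}) with $a=12H\vee2A_2\sqrt H$.

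\medskip\noindent\textit{Step 2: the bounded case.}
Let $K=2(A_1+A_2)$ and $\eta=KD(r)\le c$. For $g,g'\in\G_r$ we have $|f_g-f_{g'}|\le K|g-g'|$, $|f_g|\le\eta$ and $Pf_g^2\le K^2r^2$. Let $U$ be the supremum of $n|(P_n-P)\varphi|$ over the functions
\[
\varphi=\eta f_g\quad\text{and}\quad\varphi=(f_g-f_{g'})^2,\qquad g,g'\in\G_r .
\]
These include $f_g^2$, since $f_{g^0}=0$. They satisfy $|\varphi|\le4\eta^2$ and $P\varphi^2\le16K^2\eta^2r^2$. Theorem \ref{t:tools}(a) gives $\E U\le cn\eta\bR(r)$. By Theorem \ref{t:tools}(c), $\PP(U>c(nv(r)+x))\le e^{-x}$ for all $x>0$. Hence there is a constant $\theta>0$ such that
\begin{equation}\label{eq:U}
\ln\E e^{\theta U}\le w .
\end{equation}

Let $(Z_i')$ be an independent copy of the sample. A superscript $(i)$ means that $Z_i$ and $Z_i'$ are exchanged. For $k=1,2$, set
\[
u_{k,i}=f_{g_k}(Z_i')-f_{g_k}(Z_i),\qquad u_{k,i}'=u_{k,i}^{(i)},\qquad e_{k,i}=R_k+u_{k,i}-R_k^{(i)} .
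\]
By minimality, $R_k^{(i)}\le R_k+u_{k,i}$ and $R_k\le R_k^{(i)}+u_{k,i}'$. Therefore
\[
0\le e_{k,i}\le u_{k,i}+u_{k,i}'\le4\eta .
\]
The increment $\Delta_i=T^{(i)}-T$ satisfies $|\Delta_i|\le4\eta$ and equals $u_{2,i}-u_{1,i}-e_{2,i}+e_{1,i}$. It follows that
\begin{equation}\label{eq:Delta}
\Delta_i^2\le2(u_{2,i}-u_{1,i})^2+8\eta\sum_{k=1}^2(u_{k,i}+u_{k,i}').
\end{equation}
We keep the signs in the last sum, so that it can be averaged.

Let $\E_\lambda$ be the expectation under the density $e^{\lambda T}/\E e^{\lambda T}$, and put
\[
I=\Ent(e^{\lambda T})/\E e^{\lambda T},\qquad V=\sum_i\E_\lambda\Delta_i^2 .
\]
Assume that $|\lambda|\le1/2$ and $4\eta|\lambda|\le1$. Theorem \ref{t:tools}(b), applied conditionally on $(Z'_i)$ with $T_i=T^{(i)}$, gives $I\le\lambda^2V$. Exchanging $Z_i$ and $Z_i'$ gives
\begin{equation}\label{eq:swap}
\E_\lambda u_{k,i}'=\E_\lambda[e^{\lambda\Delta_i}u_{k,i}]\le\E_\lambda u_{k,i}+\E_\lambda|\Delta_iu_{k,i}| .
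\end{equation}
Let $\E'$ denote integration over the copy only. The definition of $U$ and (\ref{eq:self}) yield
\begin{align*}
\sum_i\E'(u_{2,i}-u_{1,i})^2&\le2n(P+P_n)(f_{g_2}-f_{g_1})^2\le4K^2T+2U,\\
\eta\sum_i\E'u_{k,i}&=n(P-P_n)(\eta f_{g_k})\le U,\\
\sum_i\E'u_{k,i}^2&\le2n(P+P_n)f_{g_k}^2\le4K^2nr^2+2U .
\end{align*}
Combining these bounds with (\ref{eq:Delta}), (\ref{eq:swap}) and the Cauchy--Schwarz inequality, we get
\[
V\le8K^2\E_\lambda T+36\,\E_\lambda U+16\eta\sqrt{V\,(4K^2nr^2+2\E_\lambda U)} .
\]
Hence $V\le c(\E_\lambda T+\E_\lambda U+w)$. By entropy duality and (\ref{eq:U}), $\theta\,\E_\lambda U\le I+w$. Thus $I\le c\lambda^2(\E_\lambda T+w+I)$. When $c\lambda^2\le1/2$ the last term can be absorbed, which proves (\ref{eq:ent}).

\medskip\noindent\textit{Step 3: integration.}
Let $\Lambda(\lambda)=\ln\E e^{\lambda T}$. Inequality (\ref{eq:ent}) reads $(\Lambda(\lambda)/\lambda)'\le a(\Lambda'(\lambda)+w)$, and $\Lambda(\lambda)/\lambda$ extends continuously to $0$. Integrating over $[-\lambda,\lambda]$, with $0<\lambda\le1/(2a)$, gives
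\[
(1-a\lambda)\Lambda(\lambda)+(1+a\lambda)\Lambda(-\lambda)\le2a\lambda^2w .
\]
Since $\Lambda(-\lambda)\le0\le\Lambda(\lambda)$, we obtain
\begin{equation}\label{eq:laplace}
\E e^{\lambda T}\,\big(\E e^{-\lambda T}\big)^3\le\exp(4a\lambda^2w).
\end{equation}

Now let the finite sets increase to a countable dense subset of the original $\mathcal A$, and let the polytopes increase so as to exhaust a countable dense subset of $\G_r$. Then $T\to nW$ pointwise. By Fatou's lemma and bounded convergence, (\ref{eq:laplace}) holds for $T=nW$.

Choose $\lambda=(1\wedge\sqrt{t/w})/(2a)$, for which $4a\lambda w+t/\lambda\le cn\,\omega_r(t)^2$. The bound $\E e^{-\lambda T}\ge e^{-\lambda\E T}$ and Markov's inequality give (\ref{eq:gap}). If $\PP(T=0)\ge1/2$, then (\ref{eq:laplace}) and Jensen's inequality give $\lambda\E T\le\ln8+4a\lambda^2w$. The same choice of $\lambda$, with $t=1$, completes the proof.
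\end{proof}

\begin{proof}[Proof of Lemma \ref{l:center}]
For $0\le s\le r$, let $W_s^-$ and $W_s^+$ be the gaps associated with $\pi=0$ and with the sets $\G_s$ and $\G_r\setminus\G_s$, respectively. Both sets are separable, and we put $W_s^+=\infty$ if the second is empty. Then $W_s^-\wedge W_s^+=0$ and $W_r^-=0$.

Fix an integer $J\ge1$ and let $r_j=jr/J$. Let $j$ be the first index in $\{0,\dots,J\}$ with $\PP(W^-_{r_j}=0)\ge1/2$. If $j=0$, then $\E W_{s_0}\le\E W_0=\E W_0^-$, and Proposition \ref{p:gap} concludes.

If $j\ge1$, we also have $\PP(W^+_{r_{j-1}}=0)\ge1/2$. Any segment joining a point of $\G_{r_j}$ to a point of $\G_r\setminus\G_{r_{j-1}}$ contains some $g$ with $r_{j-1}\le\|g-g^0\|\le r_j$. By convexity, $P_nf_g$ is at most the larger of its values at the two endpoints. Hence
\[
W_{r_j}\le W^-_{r_j}+W^+_{r_{j-1}}+r_j^2-r_{j-1}^2 .
\]
Proposition \ref{p:gap} gives $\E W_{s_0}\le\E W_{r_j}\le c\,\omega_r(1)^2+2r^2/J$. Let $J\to\infty$.
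\end{proof}

\subsection{Proofs related to Section \ref{sec:main}}

\begin{proof}[Proof of Proposition \ref{p:general}]
Write $\omega=\omega_r(t)$. By Lemma \ref{l:center} and (\ref{eq:gap}), $W_{s_0}<c\omega^2$ with probability at least $1-e^{-t}$. On this event there is $\bar g\in\G_{s_0}$ such that
\[
\Big(P_nf_{\bar g}-\inf_{g\in\G_r}P_nf_g\Big)+\big(s_0^2-\|\bar g-g^0\|^2\big)\le c\omega^2 ,
\]
and both terms are nonnegative. Let $\hat g$ be any least-squares estimator. If $\hat s\le r$, put $g=\hat g$. Otherwise, let $g$ be a point of the segment $[\bar g,\hat g]$ at distance $r$ from $g^0$. The empirical risk is convex on this segment and minimal at $\hat g$, so $g$ minimizes it on $[\bar g,g]$. By (\ref{eq:proj}),
\begin{equation}\label{eq:pair}
\|g-g^0\|=\hat s\wedge r,\qquad \|g-\bar g\|_n^2\le c\omega^2,\qquad 0\le s_0^2-\|\bar g-g^0\|^2\le c\omega^2 .
\end{equation}

Let $Q=\sup_{g'\in\G_r}|(P_n-P)(g'-g^0)^2|$. Both $\|g-g^0\|_n$ and $\|\bar g-g^0\|_n$ are at most $r+\sqrt Q$, and they differ by at most $c\omega$. Therefore
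\[
\big|(\hat s\wedge r)^2-s_0^2\big|\le2Q+c\omega(r+\sqrt Q)+c\omega^2\le c(Q+r\omega+\omega^2).
\]
By Theorem \ref{t:tools}(c), $Q\le2\bE_q(r)+c(r\omega+\omega^2)$ with probability at least $1-e^{-t}$. This proves (\ref{eq:general}) if $\omega\le r$. If $\omega>r$, it suffices to note that the left side of (\ref{eq:general}) is at most $r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $\kappa_0\le1/64$. We apply Proposition \ref{p:general} with $r=2s_0\vee M\sqrt{t/n}$, where $M\ge1$ is a constant. In both cases $\bE_q(r)\le8\kappa r^2$ and $v(r)\le(1+4A_2^2)r^2$. The right side of (\ref{eq:general}) is thus at most $c(\kappa+M^{-1/2})r^2$, with $c$ independent of $M$. Choose $M$ and $\kappa_0$ so that this is less than $3r^2/4$. Since $r^2-s_0^2\ge3r^2/4$, we have $\hat s<r$ on the event (\ref{eq:general}).

If $r=M\sqrt{t/n}$, then $|\hat s-s_0|\le M\sqrt{t/n}$ and we are done. Otherwise $r=2s_0>0$, and dividing (\ref{eq:general}) by $\hat s+s_0\ge s_0$ gives
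\[
|\hat s-s_0|\le c\big(\kappa s_0+\omega_{2s_0}(t)\big).
\]
In the smooth case, this is (\ref{eq:main2}). In the bounded case, Lemma \ref{l:basic} gives
\[
D(2s_0)\le2D(s_0)\le c\,D(s_0)\bR(s_0)/s_0^2\le c\kappa .
\]
Hence $v(2s_0)\le c\kappa s_0^2$, and (\ref{eq:main1}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:linear}]
An orthonormal basis $(\varphi_k)$ of $\mathcal M$ satisfies $\sum_k\varphi_k^2\le c_{\mathcal M}^2d$. Let $\hat\Sigma$ be its empirical Gram matrix and $L=c_{\mathcal M}^2d/n$. By Theorem \ref{t:tools}(d), $\|\cdot\|^2\le2\|\cdot\|_n^2$ on $\mathcal M$ with probability at least $1-de^{-1/(8L)}$. Together with (\ref{eq:pair}), this shows that, for $r\ge s_0$,
\begin{equation}\label{eq:lin}
\PP\big(|(\hat s\wedge r)-s_0|>c\,\omega_r(t)\big)\le e^{-t}+de^{-1/(8L)} .
\end{equation}
In the smooth case, the choice $r=s_0\vee2A_2$ gives the first claim.

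If $d\to\infty$ and $d\ln d=o(n)$, integrating the tails in Theorem \ref{t:tools}(d) gives $\E\|\hat\Sigma-I_d\|_{\rm op}\to0$. Since $\bE_q(s)\le s^2\E\|\hat\Sigma-I_d\|_{\rm op}$, Lemma \ref{l:basic}(b) yields $s_0/\tilde s_0\to1$. The rate in the smooth case follows.

In the bounded case, take $r=2s_0\asymp\sqrt{d/n}$. We have $\bR(r)\le r\sqrt{d/n}$ and $D(r)\le2A_2\wedge c_{\mathcal M}r\sqrt d$. So $v(r)=O\big(r^2\min(1,d/\sqrt n)\big)$ and, for fixed $t$,
\[
\omega_r(t)/s_0=O\big(d^{-1/2}+(d\vee\sqrt n)^{-1/4}\big)=o(1).
\]
Then (\ref{eq:lin}) forces $\hat s<r$ on its good event for large $n$, and gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We take $C_1$ large. Then $n$, $ns^2$ and $n\kappa$ are large, while $s$ and $\kappa$ are small.

\medskip\noindent\textit{Common construction.}
Let $\X=\{o,o'\}\cup\X_1\cup\X_2$, where $\X_1$ and $\X_2$ have $N$ points each. Give mass $\kappa$ to $\X_1$, and mass $p=(1-\kappa)/3\ge0.3$ to each of $o$, $o'$ and $\X_2$. The design is uniform within each block. Write $p_o,p_{o'},p_1,p_2$ for the empirical masses.

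The integer $N$ is chosen last, as large as needed. Let $\Omega_0$ be the event that no point of $\X_1\cup\X_2$ is observed twice. Given the blocks to which the observations belong, it has probability at least $1-n^2/N$. All empirical maximizations below are carried out on $\Omega_0$.

Each model will be a polytope containing $0$ and contained in
\[
\mathcal B=\big\{g:\ u:=g(o)\in[0,2s],\quad |g|\le u\text{ on }\X_1,\quad |g|\le su\text{ on }\X_2\cup\{o'\}\big\}.
\]
For $g\in\mathcal B$,
\begin{equation}\label{eq:norm}
0\le\|g\|^2-pu^2-P(g^2\one_{\X_1})\le s^2u^2 .
\end{equation}
In particular $\|g\|\le\|g\|_\infty=u\le2\|g\|$. It follows that $D(r)\le2r$ and
\[
\bR(r)\le2r(n^{-1/2}+\kappa+s)\le6\kappa r .
\]
In each example, $\hat u=\hat g(o)$ will be at least $s/8$ with probability at least $1/4$. Theorem \ref{t:main}(i), with $12\kappa$ in place of $\kappa$ and $t=3$, gives $|\hat s-s_0|\le s_0/2+c/\sqrt n$ with probability at least $0.9$. These two events intersect, so $s_0\asymp s$. We call $-P_nf_g=2P_n(Yg)-P_ng^2$ the \emph{gain} of $g$.

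\medskip\noindent\textit{(i)}
Let $Y$ be uniform on $[-1,1]$ and independent of $X$. By the Cauchy--Schwarz inequality, Condition \ref{c:hardy} holds with $H=4$. Take
\[
\G=\Big\{g\in\mathcal B:\ \theta:=Ng(o')\in[0,u],\quad \sum_{x\in\X_1}|g(x)-\theta|\le2nu\Big\}.
\]
The last constraint allows arbitrary values in $[-u,u]$ at the observed points of $\X_1$. It also forces $|P(g^2\one_{\X_1})-\kappa\theta^2|\le4\kappa nu^2/N\le\kappa u^2/8$.

Let $\zeta=P_n(Y\one_{o'})$. For given $(u,\theta)$, the best gain is $\Psi(u)+2\zeta\theta/N-p_{o'}\theta^2/N^2$, where
\[
\tfrac12\Psi'(u)=P_n(Y\one_o)-p_ou+P_n\big((|Y|-u)_+\one_{\X_1}\big)+sP_n\big((|Y|-su)_+\one_{\X_2}\big).
\]
Thus $\Psi'(u)/2\ge B-u$, where $B=P_n(Y\one_o+s|Y|\one_{\X_2})$ has mean at least $0.15s$ and variance at most $1/n$. For $C_1$ and $N$ large, the event
\[
\Omega=\Omega_0\cap\{p_o>0,\ B\ge s/8,\ |\zeta|>2s/N\}
\]
has probability at least $1/2$. On it, $\Psi$ has a unique maximizer $u_*$ in $[0,2s]$, and $u_*\ge s/8$.

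If $\zeta<0$, then $\hat\theta=0$ and $\hat u=u_*$. Since $s^2\le\kappa/8$, (\ref{eq:norm}) gives $\hat s^2\le(p+\kappa/4)u_*^2$. If $\zeta>2s/N$, the gain increases with $\theta$. Then $\hat\theta=\hat u\ge u_*$ and $\hat s^2\ge(p+3\kappa/4)u_*^2$.

Changing the signs of all responses at $o'$ preserves the law of the sample, the event $\Omega$ and $u_*$. It exchanges the two situations, and so changes $\hat s$ by at least $\kappa u_*/4\ge\kappa s/32$. For every $m$, therefore, $\PP(|\hat s-m|\ge\kappa s/64)\ge\PP(\Omega)/2\ge1/4$.

\medskip\noindent\textit{(ii)}
Let $Y$ be a Rademacher variable on $\X_1\cup\X_2$, and $0$ elsewhere. Note that $s^2\le\delta\le s\le\kappa$. Take
\[
\G=\Big\{g\in\mathcal B:\ |g|\le s\text{ on }\X_1,\quad \frac1n\sum_{x\in\X_1}|g(x)|\le\kappa s+\delta(u-s)\Big\}.
\]
For given $u$, it is optimal to give the same absolute value $z$ to all the observed points of $\X_1$. The best gain is the concave function
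\[
\Psi(u)=-p_ou^2+p_2(2su-s^2u^2)+p_1(2z-z^2),\qquad z=\min\Big\{u,\ s,\ \frac{\kappa s+\delta(u-s)}{p_1}\Big\},
\]
the last term being absent if $p_1=0$. If $0<p_o\le p_2$, then $\Psi$ increases on $[0,s/2]$. Hence $\PP(\hat u\ge s/2)\ge1/4$.

Consider the events
\[
\Omega_-=\Omega_0\cap\{p_1\le\kappa,\ p_o\ge p_2,\ p_o>0\},\qquad
\Omega_+=\Omega_0\cap\{p_1\ge\kappa+\delta^2/s,\ p_o\le p_2\}.
\]
On $\Omega_-$, for $u>s$ we have $z=s$ and $\Psi'(u)<0$. So $\hat u\le s$. On $\Omega_+$, for $s<u<s+\delta$ the third term attains the minimum defining $z$. As $p_o\le1/2$,
\[
\tfrac12\Psi'(u)=-p_ou+p_2s(1-su)+\delta(1-z)\ge\delta(\tfrac12-s)-s^3>0 .
\]
So $\hat u\ge s+\delta$.

On this model, $P(g^2\one_{\X_1})\to0$ uniformly as $N\to\infty$. By (\ref{eq:norm}), for large $N$ we have $\hat s\le\sqrt p\,s+2s^3$ on $\Omega_-$ and $\hat s\ge\sqrt p\,(s+\delta)$ on $\Omega_+$. These thresholds differ by at least $\delta/4$. Thus, for every $m$, $|\hat s-m|\ge\delta/8$ on the whole of one of the two events.

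Given $p_1$, the pair $(p_o,p_2)$ is exchangeable. The variable $np_1$ is binomial with parameters $(n,\kappa)$, and $n\kappa$ is large, so the Berry--Esseen theorem gives $\PP(p_1\le\kappa)\ge1/3$. Since $\delta^2/s=\sqrt{\kappa t/n}$ and $t\le n\kappa$, Theorem \ref{t:tools}(e) with $k=\lceil n\kappa+\sqrt{n\kappa t}\rceil$ gives $\PP(p_1\ge\kappa+\delta^2/s)\ge1-\Phi(3\sqrt t)$. Both events therefore have probability at least $c_1e^{-t/c_1}$, for a small absolute constant $c_1$.

\medskip\noindent\textit{(iii)}
Let $Y$ be a Rademacher variable on $\X_2$, and $0$ elsewhere. With $\beta=\sqrt\kappa\,s/2$, take
\[
\G=\big\{g\in\mathcal B:\ u\le s,\quad P(g\one_{\X_1})\ge\sqrt\kappa\,(u-s+\beta)\big\}.
\]
For $u\in[0,s]$ we have $\sqrt\kappa\,(u-s+\beta)\le\kappa u/2$. If $N\ge2n$, the last constraint can thus be met by setting $g=0$ at the observed points of $\X_1$ and $g=u$ at the others. The best gain is $-p_ou^2+p_2(2su-s^2u^2)$. If $0<p_o\le p_2$, its maximizer is at least $s/(1+s^2)$. So, with probability at least $1/4$,
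\begin{equation}\label{eq:lse}
\hat u\ge s(1-s^2)\qquad\text{and}\qquad\hat s\ge\sqrt p\,s(1-s^2).
\end{equation}

We now compute $\tilde s_0$. By the Cauchy--Schwarz inequality, the smallest norm in $\G$ for given $u$ is
\[
\rho(u)=\big(pu^2+(u-s+\beta)_+^2\big)^{1/2}.
\]
It is attained by a function that is constant on $\X_1$ and vanishes on $\X_2\cup\{o'\}$. Let $u(r)$ be the largest $u\in[0,s]$ with $\rho(u)\le r$. Then $\bE_\ell(r)\le2ps\,u(r)$. Conversely, giving the values $suY_i$ to the observed points of $\X_2$ increases the norm by at most $\sqrt{n/N}$. Hence $\bE_\ell(r)\to2ps\,u(r)$ uniformly in $r$ as $N\to\infty$.

It follows that $\tilde s_0\to\rho(u_\ell)$, where $u_\ell=s-\beta/(1+p)$ is the unique minimizer of $\rho(u)^2-2psu$. Finally,
\[
\rho(u_\ell)^2=ps^2-\frac{p\beta(2s-\beta)}{1+p}\le ps^2-p\beta s,
\]
so $\rho(u_\ell)\le\sqrt p\,s(1-\sqrt\kappa/4)$. For large $N$, (\ref{eq:lse}) then implies $\hat s-\tilde s_0\ge\sqrt\kappa\,s/16$.
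\end{proof}

We end with the classical results used above. Here $\Ent(F)=\E[F\ln F]-\E F\ln\E F$, and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{t:tools}
\textup{(a) (Symmetrization and contraction, \cite[Lemma 6.3 and Theorem 4.12]{LT91}.)} For a bounded separable class of functions $\varphi$,
\[
\E\sup_\varphi n|(P_n-P)\varphi|\le2\,\E\sup_\varphi\Big|\sum_i\epsilon_i\varphi(Z_i)\Big| .
\]
If the maps $\psi_i$ are $L$-Lipschitz and vanish at $0$, and $S\subset\mathbb R^n$ is bounded, then
\[
\E\sup_{x\in S}\Big|\sum_i\epsilon_i\psi_i(x_i)\Big|\le2L\,\E\sup_{x\in S}\Big|\sum_i\epsilon_ix_i\Big| .
\]

\textup{(b) (Entropy, \cite[Theorems 6.6 and 4.13]{BLM13}.)} Let $T$ and $T_i$ be functions of independent variables $Z_1,\dots,Z_n$, where $T_i$ does not depend on $Z_i$. With $G_i=\lambda(T-T_i)$,
\[
\Ent(e^{\lambda T})\le\sum_i\E\big[e^{\lambda T}(e^{-G_i}+G_i-1)\big].
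\]
Moreover, for $F\ge0$, the duality inequality $\E[FU]\le\Ent(F)+\E F\,\ln\E e^U$ holds.

\textup{(c) (A consequence of Bousquet's inequality \cite{Bou02}.)} Let $U=\sup_\varphi n|(P_n-P)\varphi|$, over a separable class with $|\varphi|\le\beta$ and $P\varphi^2\le\tau^2$. For $x>0$,
\[
\PP\big(U>2\E U+\tau\sqrt{2nx}+3\beta x\big)\le e^{-x}.
\]

\textup{(d) (Matrix Chernoff inequality, \cite[Theorem 1.1]{Tro12}.)} Let $\hat\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\E\hat\Sigma=I_d$. For $x>0$,
\[
\PP\big(\lambda_{\min}(\hat\Sigma)\le1-x\big)\le de^{-x^2/(2L)},\qquad
\PP\big(\lambda_{\max}(\hat\Sigma)\ge1+x\big)\le de^{-x^2/((2+x)L)} .
\]

\textup{(e) (Slud's inequality \cite{Slu77}.)} If $S$ is binomial with parameters $(n,\kappa)$, $0<\kappa\le1/4$, and $k$ is an integer in $[n\kappa,n]$, then
\[
\PP(S\ge k)\ge1-\Phi\Big(\frac{k-n\kappa}{\sqrt{n\kappa(1-\kappa)}}\Big).
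\]
\end{theorem}

\end{document}
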